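# When the Sharpness Constant Becomes the Regret Exponent in Safe Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In safe optimization with bandit feedback, the response $\Theta_*x\in\mathbb R^n$ of an unknown linear map must stay in a known compact set $\mathcal E$. Hutchinson, Turan and Alizadeh bounded the regret through the sharpness of the set of feasible responses, which depends on the unknown map. We ask what the sharpness of $\mathcal E$ itself guarantees for almost every $\Theta_*$. Suppose that $\mathrm{Sharp}_{\mathcal E}(\Delta)\le\Gamma\Delta$ and that the action set is star-shaped. If $n\le2$, regret $O(T^{1/2+\varepsilon})$ is achievable for every $\Gamma$. If $n\ge3$, the constant moves into the exponent: the best regret exponent that can be guaranteed falls short of $1$ by an amount of exact order $\Gamma^{1-n}\log\Gamma$ as $\Gamma\to\infty$. The lower bound holds for one fixed safety set, every safe algorithm, and almost every parameter in an open set. For polytope-sharp safety sets, we obtain $O(T^{1/2+\varepsilon})$ in all dimensions and for arbitrary compact action sets.

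## 1. Introduction

A learner that must be safe in every round keeps a margin from the boundary of its safety set, and the shape of the set determines what this margin costs. Hutchinson et al. (2023) quantified the cost by the *sharpness* $\mathrm{Sharp}_{\mathcal D}(\Delta)$, the largest distance from a point of $\mathcal D$ to the points with margin $\Delta$. When the sharpness is at most $\Gamma\Delta$, their regret bound is $\tilde O(T^{2/3})$, with $\Gamma$ as a multiplicative constant.

That bound uses the sharpness of $\mathcal Y=\Theta_*\mathcal A\cap\mathcal E$, where $\mathcal A$ is the action set. The agent cannot check this hypothesis, since $\Theta_*$ is unknown. It also always fails when there are more outputs than inputs. Hutchinson et al. point out that the sharpness of $\mathcal E$ cannot simply be substituted. Indeed, $\Theta_*\mathcal A$ may only graze the most rewarding part of $\mathcal E$.

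Grazing, however, looks like a coincidence. This suggests our question: *what does the sharpness of $\mathcal E$ alone guarantee once a null set of parameters is discarded?*

For star-shaped action sets the answer is as follows, where $\psi_n(\Gamma):=\Gamma^{1-n}\log(2\Gamma)$.

| Safety set | Best guaranteed regret at almost every $\Theta_*$ |
|---|---|
| Polytope-sharp, any $n$ | $T^{1/2+\varepsilon}$ for every $\varepsilon>0$ |
| $\mathrm{Sharp}_{\mathcal E}(\Delta)\le\Gamma\Delta$, $n\le2$ | $T^{1/2+\varepsilon}$ for every $\varepsilon>0$ |
| $\mathrm{Sharp}_{\mathcal E}(\Delta)\le\Gamma\Delta$, $n\ge3$, $\Gamma$ large | between $T^{1-C_n\psi_n(\Gamma)}$ and $T^{1-c_n\psi_n(\Gamma)}$ |

Thus linear sharpness always gives a polynomial saving over linear regret. With three outputs, however, it is compatible with regret $T^{0.99}$ at typical parameters.

**Related work:** For a linear constraint, Amani et al. (2019) obtained regret $\tilde O(T^{2/3})$. With feedback on the constraint, Moradipari et al. (2021) and Pacchiano et al. (2021) obtained $\tilde O(\sqrt T)$. Hutchinson et al. (2024) extended this rate to convex $\mathcal E$ with star-shaped $\mathcal A$ and linear rewards. Roknilamouki et al. (2025) replaced star-shapedness by a local condition, for a scalar constraint. Zibaie et al. (2025) applied sharpness to polytopic constraints under privacy. For nonconvex $\mathcal E$, we know of no improvement on the bound of Hutchinson et al. (2023), and of no lower bound in terms of sharpness.

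Linear sharpness is the interior corkscrew condition of Jerison and Kenig (1982), and it makes the boundary porous. Porosity is known to lower the dimension of a set by a power of the porosity constant (Koskela and Rohde, 1997; Järvenpää et al., 2010). We borrow the subdivision arguments of that theory, but must control all level sets of a function at once. This produces both the logarithm in $\psi_n$ and the threshold at $n=3$. Using monotonicity to obtain almost-everywhere regularity of an optimal value goes back to Clarke (1976).

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $\bar{\mathcal B}(r)$ for the closed ball of radius $r$ about $0$. The convex hull of $X\cup(-X)$ is $\mathrm{aco}\,X$, which is empty if $X$ is. A set $\mathcal A$ is star-shaped if $\tau\mathcal A\subseteq\mathcal A$ for all $\tau\in[0,1]$. Dyadic cubes are half-open, and those of generation $j$ have side $2^{-j}$. The one containing $z$ is $Q_j(z)$. The concentric triple of $Q$ is $3Q$, and its volume is $|Q|$. Constants $c_n,C_n>0$ depend only on $n$. Constants may change from line to line.

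## 2. Problem Setup

We use the model of Hutchinson et al. (2023), without requiring $n\le d$. In round $t\le T$, the agent plays $x_t$ in a compact set $\mathcal A\subset\mathbb R^d$ and observes $y_t=\Theta_*x_t+\epsilon_t\in\mathbb R^n$. It knows $\mathcal A$, the horizon $T$, the compact safety set $\mathcal E$, the reward $f:\mathcal E\to\mathbb R$, and the constants below.

**Assumption 1.** Actions have norm at most $L$. The parameter lies in the set $\mathcal C^0$ of $n\times d$ matrices whose rows have norm at most $S$.

**Assumption 2.** Given the past and $x_t$, each coordinate of $\epsilon_t$ is centered and $R$-subgaussian.

**Assumption 3.** The reward is $M$-Lipschitz.

**Assumption 4.** The set $\mathcal G^0=\{x\in\mathcal A:\Theta x\in\mathcal E\ \text{for all }\Theta\in\mathcal C^0\}$ has an interior point.

As $\Theta$ ranges over $\mathcal C^0$, the point $\Theta x$ fills a cube of half-side $S\|x\|$. Assumption 4 therefore gives $[-\rho,\rho]^n\subseteq\mathcal E$ for some $\rho>0$.

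Adding a constant, we take $f\ge0$. The *value function* and the regret are
$$v(\Theta):=\max\big(\{0\}\cup f(\Theta\mathcal A\cap\mathcal E)\big),\qquad R_T:=\sum_{t=1}^T\big(v(\Theta_*)-f(\Theta_*x_t)\big).$$
By compactness, $v$ is bounded and upper semicontinuous on $\mathbb R^{n\times d}$.

Fix $\delta\in(0,1)$. An algorithm is *safe* if, for every $T$ and **every** $\Theta_*\in\mathcal C^0$, all responses $\Theta_*x_t$ lie in $\mathcal E$ with probability at least $1-\delta$. Only our regret guarantees exclude a Lebesgue-null set.

## 3. Proposed Algorithm

Let $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat\Theta_t=\big(\sum_{s\le t}y_sx_s^\top\big)V_t^{-1}$. Define
$$w_t(x):=\sqrt n\Big(S+R\sqrt{2\log(n/\delta)+d\log(1+TL^2)}\Big)\|x\|_{V_t^{-1}}.$$

**Theorem 1** (Abbasi-Yadkori et al., 2011, Theorem 2 applied to each row, and Lemma 11). *With probability at least $1-\delta$, we have $\|(\hat\Theta_t-\Theta_*)x\|\le w_t(x)$ for all $x$ and all $t\le T$. Moreover, for every sequence of actions,*
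$$\sum_{t\le T}\min\big(1,\|x_t\|^2_{V_{t-1}^{-1}}\big)\le2d\log(1+TL^2).$$

The certified actions and their pessimistic rewards are
$$\mathcal G_t:=\{x\in\mathcal A:\hat\Theta_tx+\bar{\mathcal B}(w_t(x))\subseteq\mathcal E\},\qquad \underline f_t(x):=f(\hat\Theta_tx)-Mw_t(x).$$

> **Algorithm 1.** Input: $\alpha\in(0,1)$. Set $k_0=\lceil\frac12\log_2T\rceil$ and $s_k=2^{-\alpha k/2}$.
>
> *Pure exploration.* For $2^{k_0}$ rounds, cycle through $d$ fixed linearly independent points of $\mathcal G^0$.
>
> *Exploration-exploitation.* For $k=k_0,k_0+1,\dots$, until round $T$:
> 1. Let $\mathcal A_k$ consist of the $x\in\mathcal G_{2^k}$ for which $\underline f_{2^k}(x)$ is within $2s_k$ of its maximum over $\mathcal G_{2^k}$.
> 2. In each round $t\in(2^k,2^{k+1}]$, play a maximizer of $w_{t-1}$ over $\mathcal A_k$. If $\mathcal A_k$ is empty, play a point of $\mathcal G^0$.

The algorithm is safe by Theorem 1. Sampling the most uncertain action within a phase is standard, and appears in the Safe-PE algorithm of Hutchinson et al. (2024). Here the sets $\mathcal A_k$ need not be nested, because better actions become certified over time. We make no claim of computational efficiency.

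## 4. Regret Analysis

We first show that the geometry of $\mathcal E$ controls the Hölder regularity of $v$ at typical parameters. We then convert a Hölder exponent $\gamma$ into the regret exponent $1-\gamma/2$.

### 4.1 Geometric Properties of Safety Sets

The proofs for this subsection are in Appendix A. Shrunk sets, sharpness and polytope-sharpness are due to Hutchinson et al. (2023). We shrink in the Euclidean norm; their $\infty$-norm changes $\Gamma$ by at most a factor $\sqrt n$.

**Definition 1.** For compact $\mathcal D$, let $\mathcal D_\Delta=\{y:y+\bar{\mathcal B}(\Delta)\subseteq\mathcal D\}$. When this set is nonempty, let $\mathrm{Sharp}_{\mathcal D}(\Delta)=\max_{y\in\mathcal D}\mathrm{dist}(y,\mathcal D_\Delta)$. We call $\mathcal D$:

- *$\Gamma$-sharp* if it has nonempty interior and $\mathrm{Sharp}_{\mathcal D}(\Delta)\le\Gamma\Delta$ whenever defined;
- *linearly sharp* if it is $\Gamma$-sharp for some $\Gamma$;
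- *polytope-sharp* if it is a union of convex polytopes with nonempty interior.

**Proposition 1.** *A polytope-sharp set is a countable union of linearly sharp compact sets.*

**Definition 2.** A function on $\mathbb R^{n\times d}$ is *piecewise $\gamma$-Hölder* if the complement of some null set is a countable union of sets on each of which the function is $\gamma$-Hölder.

When a convex piece is attached to the optimum, the value function is as regular as possible.

**Proposition 2.** *If $\mathcal E$ is polytope-sharp, or if $\mathcal A$ is polytope-sharp and $n\le d$, then $v$ is piecewise $1$-Hölder.*

Linear sharpness supplies a ball near the optimum at every scale, but its direction may change with the scale. The consequences depend on the dimension.

**Proposition 3.** *Let $\mathcal E$ be $\Gamma$-sharp and $\mathcal A$ star-shaped. If $n\le2$, then $v$ is piecewise $\gamma$-Hölder for every $\gamma\in(0,1)$. If $n\ge3$, this holds with $\gamma=c_n\psi_n(\Gamma)$.*

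To see the reason for the threshold, view the value as a function of $n-1$ directional coordinates. Sharpness forces a nearly flat region beside every local maximum. A function of one variable cannot oscillate repeatedly without creating local maxima. With two variables, thin rising ridges can connect the would-be peaks. The next proposition realizes such ridges.

**Proposition 4.** *Let $N\ge2$ and $\ell\ge1$ be integers, and let $\Omega=[-1,0)^N\cup[0,1)^N$. There are $g:\Omega\to[0,1]$ and $0<h\le C_N\ell2^{-N\ell}$ with these properties.*

*(a) For every $z\in\Omega$ and $j\ge1$, we have $g\ge g(z)$ on some dyadic cube in $\Omega$ of generation $j+\ell$, all of whose points are within $\infty$-distance $2^{1-j}$ of $z$.*

*(b) For almost every $z\in[0,1)^N$, as $j\to\infty$, the cube $Q_j(z)$ contains a dyadic cube on which $g\le g(z)-2^{-(h+o(1))j}$.*

### 4.2 Regret Bound

**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that $\mathcal E$ is a countable union of linearly sharp compact sets and that $v$ is piecewise $\gamma$-Hölder, where $0<\alpha<\gamma\le1$. For almost every $\Theta_*\in\mathcal C^0$ there is $T_0$ such that, for all $T\ge T_0$, Algorithm 1 satisfies*
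$$R_T\le15\,T^{1-\alpha/2}$$
*with probability at least $1-\delta$.*

The threshold $T_0$ depends on the instance, including $\Theta_*$. Combining the theorem with Propositions 1–3 gives the upper bounds in the introduction.

**Corollary 1.** *In the sense of Theorem 2, a suitable $\alpha$ gives regret $O(T^{1/2+\varepsilon})$, for any prescribed $\varepsilon>0$, in each of these cases:*

1. *$\mathcal E$ is polytope-sharp;*
2. *$\mathcal E$ is linearly sharp, $\mathcal A$ is star-shaped, and $n\le2$;*
3. *$\mathcal E$ is linearly sharp, $\mathcal A$ is polytope-sharp, and $n\le d$.*

*If $\mathcal E$ is $\Gamma$-sharp, $\mathcal A$ is star-shaped, and $n\ge3$, a suitable $\alpha$ gives regret $O(T^{1-c_n\psi_n(\Gamma)})$.*

All these hypotheses concern sets that the agent knows. Theorem 2 is proved in Appendix B. The difficulty is that a near-optimal action may point in a direction that no cheap certified action measures. We show that, for almost every parameter, this happens at only finitely many scales.

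## 5. Lower Bound

The last bound in Corollary 1 has the correct dependence on $\Gamma$, including the logarithm.

**Theorem 3.** *Let $n\ge3$ and $d\ge1$, and let $\Gamma$ be sufficiently large in terms of $n$. There is an instance satisfying Assumptions 1–4, with star-shaped $\mathcal A$, a star-shaped $\Gamma$-sharp set $\mathcal E$, a linear reward and standard Gaussian noise, that has the following property. For almost every $\Theta_*$ in a nonempty open subset of $\mathcal C^0$, every safe algorithm satisfies*
$$\liminf_{T\to\infty}\ \mathbb P_{\Theta_*}\big(R_T\ge T^{1-C_n\psi_n(\Gamma)}\big)\ge1-\delta .$$

The proof is in Appendix C. For $d=1$ the action set is an interval. For $d\ge n$ the instance also meets the dimension and rank requirements of Hutchinson et al. (2023) at almost every parameter. Polytope-sharpness was introduced there as a way of bounding sharpness linearly. Corollary 1 and Theorem 3 show that it gives much more than a linear bound does.

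We do not determine the best constants $c_n,C_n$, or the optimal exponent for small $\Gamma$ when $n\ge3$.

## Appendix A. Proofs from Section 4.1

### A.1 Proof of Proposition 1

Let $\mathcal D^m$ be the closure of the union of all polytopes in $\mathcal D$ that contain a ball of radius $1/m$. Then $\mathcal D=\bigcup_m\mathcal D^m$.

Let $y$ lie in such a polytope, whose ball has center $y_0$. For $\Delta\le1/m$, the polytope contains the ball of radius $\Delta$ about $y+m\Delta(y_0-y)$. Hence each nonempty $\mathcal D^m$ has sharpness at most $m\,\mathrm{diam}(\mathcal D)\Delta$. For $\Delta>1/m$ this bound is trivial. ∎

### A.2 Proof of Proposition 2

We first show that almost every $\Theta$ admits a nonempty open set of matrices $D$ such that
$$v(\Theta+\tau D)\ge v(\Theta)-C\tau\quad\text{for all small }\tau>0,\tag{1}$$
uniformly in $D$. This is trivial if $v(\Theta)=0$ or if the action $0$ is optimal. Otherwise let $x\ne0$ be optimal, and put $y=\Theta x$.

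Suppose $y$ lies in a polytope $F\subseteq\mathcal E$ with nonempty interior. Take $D$ in a bounded open set on which $y+Dx\in F$. Then $x$ remains feasible for $\Theta+\tau D$ when $\tau\le1$, which gives (1).

Suppose instead that $x$ lies in a polytope $F\subseteq\mathcal A$ containing $x_0+\bar{\mathcal B}(a)$, and that $\Theta$ has rank $n$. Let $D_0=\Theta(x-x_0)x^\top/\|x\|^2$. For $D$ near $D_0$ and small $\tau$, the equation
$$(\Theta+\tau D)u=(D_0-D)x-\tau D(x_0-x)$$
has a solution with $\|u\|\le a$. The action $x+\tau(x_0+u-x)\in F$ then has response $y$ under $\Theta+\tau D$. This again gives (1).

Since $v$ is bounded, (1) implies $v(\Theta+D)\ge v(\Theta)-C\|D\|$ for all $D$ in some cone $\mathcal K$ generated by a rational basis, with an integer $C$. Split the parameters into countably many bounded sets $Z$ on which $\mathcal K$ and $C$ are fixed. Choose a linear functional $\lambda$ with $\lambda(D)\ge C\|D\|$ on $\mathcal K$, and define
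$$\tilde v(\Theta)=\sup\Big(\{\inf\nolimits_Z(v+\lambda)\}\cup\{(v+\lambda)(\Theta'):\Theta'\in Z,\ \Theta-\Theta'\in\mathcal K\}\Big).$$
This function is bounded, equals $v+\lambda$ on $Z$, and is nondecreasing in each coordinate of the chosen basis.

A real function on Euclidean space that is nondecreasing in each coordinate is differentiable almost everywhere (Chabrillac and Crouzeix, 1987). So almost every point lies in one of the sets
$$\{\Theta:|\tilde v(\Theta')-\tilde v(\Theta)|\le m\|\Theta'-\Theta\|\ \text{for all }\Theta'\},\qquad m\in\mathbb N.$$
On the intersection of each of these with $Z$, the function $v$ is Lipschitz. ∎

### A.3 Proof of Proposition 3

We begin with a lemma about oscillations. Write $\mathrm{osc}(Q)=\sup_Qg-\inf_Qg$.

**Lemma 1.** *Let $g:[0,1)^N\to\mathbb R$ be bounded, and let $N,\ell\ge1$. Let $\eta_Q\ge0$ be numbers whose average over the dyadic cubes of generation $j$ is $O(j^22^{-j})$. Suppose that each dyadic $Q$ with $3Q\subseteq[0,1)^N$ has a dyadic cube $H(Q)\subseteq3Q$, exactly $\ell$ generations younger, with*
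$$\inf_{H(Q)}g\ge\sup_Qg-\eta_Q.\tag{2}$$
*Then $\mathrm{osc}(Q_j(z))=O(2^{-\gamma j})$ for almost every $z$, whenever $\gamma<c_N\ell2^{-N\ell}$. If $N=1$, this holds for every $\gamma<1$.*

*Proof.* For $p\in(0,1]$, put $I_j=\int\mathrm{osc}(Q_j(z))^p\,dz$. If $I_j=O(2^{-\gamma pj})$, then Markov's inequality and Borel–Cantelli give the conclusion for all exponents below $\gamma$.

**General $N$.** Take $p=1/\ell$ and $\kappa=c_N2^{-N\ell}$, with $c_N\le1/2$ to be chosen. Then $\kappa<p$. For $Q$ of generation $j$, let
$$\Phi(Q)=|Q|\,2^{\kappa j}\,\mathrm{osc}(Q)^p.$$

We refine $Q$ as follows. Choose a grandchild $Q'$ with $3Q'\subseteq Q$, and put $H=H(Q')$. Split $Q$ into its grandchildren. Then keep splitting the piece that contains $H$ until $H$ is itself a piece.

The pieces $i$ generations below $Q$ have total relative volume at most $2^{2-i}$. Since $2^{\kappa i}-1\le\kappa i2^{i/2}$, the volume-weighted average of $2^{\kappa i}$ is at most $1+C_0\kappa$, with $C_0$ absolute. There are two cases.

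- Suppose $\sup_Qg-\sup_{Q'}g\ge2^{-\ell/2}\mathrm{osc}(Q)$. Every piece $P\subseteq Q'$ then satisfies
$$\mathrm{osc}(P)^p\le(1-2^{-\ell/2}/\ell)\,\mathrm{osc}(Q)^p\le(1-2^{-\ell-1})\,\mathrm{osc}(Q)^p.$$
These pieces have total relative volume $4^{-N}$.
- Otherwise, (2) gives $\mathrm{osc}(H)\le2^{-\ell/2}\mathrm{osc}(Q)+\eta_{Q'}$. Hence $\mathrm{osc}(H)^p\le2^{-1/2}\mathrm{osc}(Q)^p+\eta_{Q'}^p$. The relative volume of $H$ is $4^{-N}2^{-N\ell}$.

All other pieces have oscillation at most $\mathrm{osc}(Q)$. In both cases,
$$\sum_P\Phi(P)\le\big(1+C_0\kappa-4^{-N-1}2^{-N\ell}\big)\Phi(Q)+|Q|2^{\kappa j}\eta_{Q'}^p.$$
Choose $c_N$ so that the bracket is at most $1$. By Jensen's inequality and $\kappa<p$, the last term has a finite sum over all dyadic cubes.

Starting from the unit cube, refine until every piece has generation at least $j$. The total of $\Phi$ is bounded independently of $j$, and no piece has generation above $j+\ell+2$. Therefore $I_{j+\ell+2}=O(2^{-\kappa j})$. This proves the claim, since $\kappa/p=c_N\ell2^{-N\ell}$.

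**The case $N=1$.** Fix $\gamma\in(0,1)$. Choose an integer $a$ such that $\sigma:=(1-2^{-\ell-2})^a<1-\gamma$. Split a dyadic interval $Q$ into $2^u$ equal *groups*, each group into $2^{a(\ell+2)}$ equal *blocks*, and each block into $2^\ell$ equal *cells*. Let $m$ be the number of cells. Fix $u$ so large that
$$(1-\sigma)(u-1)>\gamma\log_2m.\tag{3}$$
Let $\eta$ be the sum of $\eta_J$ over the dyadic $J\subseteq Q$ that are at least as long as a block. Let $g_i$ be the supremum of $g$ on the $i$th block.

Suppose first that some interior block has $g_i\ge\max(g_{i-1},g_{i+1})$. Applying (2) to it gives a cell of oscillation at most $\eta$. The average of $\mathrm{osc}^p$ over the cells is then at most
$$(1-1/m)\,\mathrm{osc}(Q)^p+\eta^p.\tag{4}$$

Otherwise $g_i\ge g_{i-1}$ forces $g_{i+1}>g_i$. The sequence $(g_i)$ thus first decreases and then increases, so its total variation is at most $2\,\mathrm{osc}(Q)$. For a group $G$, let $g_G^-$ and $g_G^+$ be the smallest and largest $g_i$ in it. The average of $g_G^+-g_G^-$ over groups is at most $2^{1-u}\mathrm{osc}(Q)$.

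Let $J\subseteq G$ be a dyadic interval containing at least $2^{\ell+2}$ blocks. Apply (2) to a grandchild $J'$ with $3J'\subseteq J$. We obtain a descendant of $J$, $\ell+2$ generations younger, on which $g_G^--\eta\le g\le g_G^+$. Do this for $J=G$, then for each remaining descendant, for $a$ rounds in all. The intervals obtained cover a fraction $1-\sigma$ of $G$. By Jensen's inequality, the average of $\mathrm{osc}^p$ over the cells is at most
$$\big(\sigma+(1-\sigma)2^{(1-u)p}\big)\mathrm{osc}(Q)^p+\eta^p.\tag{5}$$

For small $p>0$, the coefficients in (4) and (5) are both at most $m^{-\gamma p}$. For (5), this follows from (3) by comparing derivatives at $p=0$. Averaging over $Q$ yields
$$I_{j+\log_2m}\le m^{-\gamma p}I_j+O\big((j^22^{-j})^p\big).$$
Since $\gamma<1$, it follows that $I_j=O(2^{-\gamma pj})$. ∎

We now prove the proposition.

**Step 1: localization.** Choose Lipschitz functions $\chi_0,\dots,\chi_n:\mathcal E\to[0,1]$ with $\max_i\chi_i=1$, such that:

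- $\chi_0$ vanishes outside $[-\rho/2,\rho/2]^n$;
- for $i\ge1$, $\chi_i$ vanishes unless $|y_i|\ge\max(\rho/4,\|y\|_\infty/2)$.

Let $v_i$ be the value function for the reward $\chi_if$. Then $v=\max_iv_i$, so it suffices to treat each $v_i$.

An optimal action for $v_0$ with positive reward stays feasible when $\Theta$ moves by at most $\rho/(2L)$. Hence $v_0$ is locally Lipschitz. By symmetry, it remains to treat $v_n$.

**Step 2: verifying (2).** Put $N=n-1$ and write $y=(y',y_n)$. For $(z,t)\in\mathbb R^N\times\mathbb R$, define the invertible linear map
$$A_{z,t}y=e^t(y'+zy_n,\ y_n).$$
On each half-space $\pm y_n>0$, it acts as translation by $(z,t)$ in the coordinates $\Psi(y)=(y'/y_n,\log|y_n|)$. Fix any $\Theta_0$ and set $g(z,t)=v_n(A_{z,t}\Theta_0)$. Because $\mathcal A$ is star-shaped, $g$ is nondecreasing in $t$. Assume for now that $N\ge1$.

Suppose $g(z,t)>0$, and let $y$ be an optimal response. On the ball of radius $|y_n|/2$ about $y$, the map $|y_n|\Psi$ is a bi-Lipschitz diffeomorphism with constants depending only on $n$. For small $r$, apply sharpness at $y$ with $\Delta=c_n|y_n|r/\Gamma$. This gives a ball in $\mathcal E$ whose $\Psi$-image lies within $\infty$-distance $r$ of $\Psi(y)$ and contains a cube of side $c_n'r/\Gamma$.

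The same action is therefore feasible on a cube of that side within $\infty$-distance $r$ of $(z,t)$, and its reward there is at least $g(z,t)-Cr$. Fix $\ell$ with $2\Gamma\le2^\ell\le C_n\Gamma$ and $2^{1-\ell}\le c_n'/\Gamma$. For $r=2^{-j}$, monotonicity gives
$$g(\cdot,t+r)\ge g(z,t)-Cr$$
on a dyadic cube of generation $j+\ell$ inside $3Q_j(z)$. This is trivial if $g(z,t)=0$. After enlarging $C$, it holds for all $j\ge0$.

For $Q$ of side $r$, apply this at $(z,t-r)$, with $z\in Q$ within $r$ of maximizing $g(\cdot,t-r)$. It follows that $g(\cdot,t)$ satisfies (2) with
$$\eta_Q(t)=\sup_Qg(\cdot,t+r)-\sup_Qg(\cdot,t-r)+(C+1)r.$$
The function $t\mapsto\sup_Qg(\cdot,t)$ is monotone and uniformly bounded, so $\int_0^1\eta_Q(t)\,dt=O(r)$. Consequently,
$$\int_0^1\!\!\int_{[0,1)^N}\sum_{j\ge1}j^{-2}2^j\,\eta_{Q_j(z)}(t)\,dz\,dt<\infty.$$
Thus Lemma 1 applies for almost every $t\in[0,1]$, and $\eta_{Q_j(z)}(t)=O(j^22^{-j})$ for almost every $(z,t)$.

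**Step 3: returning to the parameter space.** Let $\gamma$ be below the threshold in Lemma 1. That threshold is $1$ if $n=2$, and at least $c_n\psi_n(\Gamma)$ if $n\ge3$.

By Borel–Cantelli, almost every $z$ is at distance more than $j^{-2}2^{-j}$ from $\partial Q_j(z)$ for all large $j$. For $(z',t')$ within that distance of $(z,t)$,
$$g(z',t')\le g(z,t)+\mathrm{osc}(Q_j(z))+\eta_{Q_j(z)}(t),$$
where the oscillation is that of $g(\cdot,t)$. Apply Lemma 1 with an exponent slightly above $\gamma$. For almost every $(z,t)$ in the unit cube, we get
$$g(z',t')\le g(z,t)+O\big(\|(z',t')-(z,t)\|^\gamma\big).\tag{6}$$
If $n=1$, then (6) holds because a monotone function of $t$ is differentiable almost everywhere.

Let $\Theta=A_{z,t}\Theta_0$ for such a point. Suppose $\Theta'$ is near $\Theta$ and $v_n(\Theta')>0$, with optimal action $x$. Then $|(\Theta'x)_n|\ge\rho/4$, so $\Theta'x=A_{z'',t''}\Theta x$ for some $(z'',t'')=O(\|\Theta'-\Theta\|)$. Hence $v_n(\Theta')\le g(z+z'',t+t'')$. By (6) and boundedness, $\Theta$ belongs to one of the sets
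$$Z_m=\{\Theta:v_n(\Theta')\le v_n(\Theta)+m\|\Theta'-\Theta\|^\gamma\ \text{for all }\Theta'\}.$$

These sets are closed by upper semicontinuity, and $v_n$ is $\gamma$-Hölder on each. By Fubini's theorem, there is $(z,t)$ such that $A_{z,t}\Theta_0\in\bigcup_mZ_m$ for almost every $\Theta_0$. Since $A_{z,t}$ is invertible, this union has full measure. ∎

### A.4 Proof of Proposition 4

Write $z\in[0,1)^N$ in binary as $z=\sum_{i\ge1}2^{-i}a_i$, with vector digits $a_i\in\{0,1\}^N$. Call position $i$ *marked* if there is a stretch $a_i,\dots,a_{k+\ell}$, with $k\ge i$, such that:

- its first digit and its last $\ell$ digits are $0$;
- all of its nonzero digits are equal.

Let $\omega(z)\in\{0,1\}^{\mathbb N}$ indicate the marked positions. For uniform $z$, each position is marked with the same probability $q>0$. A union bound over the common nonzero digit and over $k-i$ gives
$$q\le2^N\,2^{-N(\ell+1)}\sum_{m\ge0}2^{-(N-1)m}\le2^{1-N\ell}\le\tfrac12.$$
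The series converges because $N\ge2$. The binary entropy $h$ of $q$ is therefore at most $C_N\ell2^{-N\ell}$.

Let $\mu$ be the law of an i.i.d. Bernoulli$(q)$ sequence. Set $g=1$ on $[-1,0)^N$, and on $[0,1)^N$ set
$$g(z)=\mu\{\omega':\omega'\le\omega(z)\text{ lexicographically}\}.$$
This is the classical singular function of Salem (1943), evaluated at the sequence of marks.

**(a)** If $z\in[-1,0)^N$, or if $a_1=\dots=a_j=0$, take a nearby cube in $[-1,0)^N$.

Otherwise let $a_i=e$ be the last nonzero digit among the first $j$. Let $H$ be the cube with prefix
$$a_1,\dots,a_{i-1},\ 0,\ \underbrace{e,\dots,e}_{j-i},\ \underbrace{0,\dots,0}_{\ell}.$$
Its lower corner is that of $Q_j(z)$ shifted by $-2^{-j}e$, so it lies within the required distance.

Take $z'\in H$. Position $i$ is marked for $z'$ and unmarked for $z$. Now let $i'<i$ be marked for $z$. If its stretch ends before $i$, the same stretch marks it for $z'$. Otherwise the stretch contains $a_i=e$, so $a_{i'},\dots,a_{i-1}\in\{0,e\}$. The stretch from $i'$ to $j+\ell$ then marks $i'$ for $z'$.

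Thus $\omega(z')$ dominates $\omega(z)$ in the first $i$ coordinates, strictly in the $i$th. Hence $g(z')\ge g(z)$.

**(b)** The marks are a shift-equivariant function of i.i.d. digits. By the ergodic theorem, they have limiting frequency $q$ for almost every $z$. For such $z$, let $i_1<i_2$ be the first two marks after $j$. Then $i_2=j+o(j)$.

Let $H$ be the cube whose prefix is $a_1,\dots,a_j$, followed through position $i_2$ by the basis vectors $\mathbf e_1,\mathbf e_2$ in alternation. Take $z'\in H$. None of its positions $j+1,\dots,i_2$ is marked. A marking stretch that starts at or before $j$ must also end there, since it ends in $0$ and cannot contain both $\mathbf e_1$ and $\mathbf e_2$. Every mark of $z'$ up to $j$ is therefore a mark of $z$.

Consider the sequences that agree with $\omega(z)$ before position $i_2$ and have $0$ at $i_2$. All of them lie strictly between $\omega(z')$ and $\omega(z)$. By the frequency of the marks, their $\mu$-measure is $2^{-(h+o(1))j}$. This is a lower bound on $g(z)-g(z')$. ∎

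## Appendix B. Proof of Theorem 2

Up to a null set, $\mathcal C^0$ is a countable union of sets $Z$ with two properties. First, $v$ is $\gamma$-Hölder on $Z$. Second, a single linearly sharp compact set $\mathcal E'\subseteq\mathcal E$ contains an optimal response for every $\Theta\in Z$. Fix one such $Z$.

Choose $\zeta>0$ with $\gamma(\frac12-3\zeta)>\frac\alpha2$, and put
$$P_k=2^{\zeta k},\qquad\Delta_k=2^{-(1/2-2\zeta)k},\qquad r_k=2^{-(1/2-3\zeta)k}.$$
Then $\Delta_k\le r_k\le r_k^\gamma=o(s_k)$. For $\Theta\in Z$, define
$$\mathcal X_k(\Theta)=\{x\in\mathcal A:\Theta x\in\mathcal E',\ f(\Theta x)\ge v(\Theta)-s_k\},$$
$$\mathcal X_k^\circ(\Theta)=\{x\in\mathcal X_k(\Theta):\Theta x\in\mathcal E_{2\Delta_k}\}.$$
The sets $\mathcal X_k(\Theta)$ are nonempty.

### B.1 Stability of Near-Optimal Actions

**Lemma 2.** *For almost every $\Theta\in Z$ and all sufficiently large $k$,*
$$\mathcal X_{k+1}(\Theta)\subseteq P_k\,\mathrm{aco}\,\mathcal X_k^\circ(\Theta)+\bar{\mathcal B}(2^{-k}).\tag{7}$$
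*In particular, $\mathcal X_k^\circ(\Theta)$ is nonempty.*

*Proof.* Fix a large $k$. Call $x$ a *witness* at $\Theta\in Z$ if it lies in the left side of (7) but not the right. A witness has $\|x\|\ge\rho/(2S)$. Otherwise its response lies in $[-\rho/2,\rho/2]^n$, and $x\in\mathcal X_k^\circ(\Theta)$.

**Step 1: one subdivision.** We claim that there is an integer $b$, independent of $k$, with the following property. Cut a cube $Q\subset\mathbb R^{n\times d}$ of side $r\in[b\Delta_k,r_k]$ into $b^{nd}$ equal subcubes. Then some subcube $Q'$ satisfies one of these alternatives:

1. no parameter in $Z\cap Q'$ has a witness;
2. some witness at a parameter in $Z\cap Q$ belongs to $\mathcal X_k^\circ(\Theta)$ for every $\Theta\in Z\cap Q'$.

Take $b$ divisible by $3$. If the first alternative fails for every subcube, some $\Theta_1\in Z$ in the central cube of side $r/3$ has a witness $x$. By sharpness, there is $y\in\mathcal E'_{cr}$ with $\|y-\Theta_1x\|=O(cr)$. For a small enough constant $c$, the matrix
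$$\Theta_2=\Theta_1+(y-\Theta_1x)x^\top/\|x\|^2$$
lies in $Q$, and $\Theta_2x=y$. Let $Q'$ be the subcube containing it.

For large enough $b\ge4/c$, every $\Theta\in Q'$ has $\Theta x\in\mathcal E'_{cr/2}\subseteq\mathcal E'\cap\mathcal E_{2\Delta_k}$. If also $\Theta\in Z$, then
$$f(\Theta x)\ge v(\Theta)-s_{k+1}-O(r_k^\gamma)\ge v(\Theta)-s_k.$$
So the second alternative holds.

**Step 2: the second alternative cannot persist.** We use the determinant argument that bounds the eluder dimension of linear functions (Russo and Van Roy, 2013). Fix $m$ with $2\zeta(m-1)>4d$. Apply Step 1 successively to nested cubes, and suppose that the second alternative occurs $m$ times in a row, with witnesses $x^1,\dots,x^m$.

At the parameter where $x^i$ is a witness, all earlier witnesses lie in $\mathcal X_k^\circ$. Hence, for $i\ge2$,
$$x^i\notin P_k\,\mathrm{aco}\{x^1,\dots,x^{i-1}\}+\bar{\mathcal B}(2^{-k}).\tag{8}$$
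Put $W_i=2^{-4k}I+\sum_{l\le i}x^l(x^l)^\top$. Any vector $x$ can be written as $2^{-2k}u+\sum_{l<i}c_lx^l$ with $\|u\|^2+\sum_lc_l^2=\|x\|^2_{W_{i-1}^{-1}}$. Thus (8) forces $\|x^i\|^2_{W_{i-1}^{-1}}>P_k^2/m$. The matrix determinant lemma gives
$$(2^{2\zeta k}/m)^{m-1}\le\frac{\det W_m}{\det W_0}\le(1+mL^22^{4k})^d,$$
which is false for large $k$.

**Step 3: counting.** Every cube with side in $[b^m\Delta_k,r_k]$ therefore contains a subcube, $m$ subdivisions down, in which no parameter has a witness. Cover $Z$ by grid cubes of side $r_k$, remove these subcubes, and repeat in the remaining ones.

Since $r_k/\Delta_k=2^{\zeta k}$, the number of repetitions is proportional to $k$. Each removes a fixed fraction $b^{-mnd}$ of the remaining volume. The parameters having a witness thus have outer measure $O(e^{-c'k})$ for some $c'>0$. Borel–Cantelli completes the proof. ∎

### B.2 Complete Regret Bound

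Fix $\Theta_*\in Z$ as in Lemma 2, and omit it from the notation. Work on the event of Theorem 1. Take $T$ large enough that (7) and the asymptotic inequalities below hold for all $k\ge k_0$. Note that $\log T\le2k$ for these $k$.

We prove by induction that, at the start of each phase,
$$w_{2^k}(x)\le\Delta_k\quad\text{for all }x\in\mathcal X_k.\tag{9}$$
For $k=k_0$, pure exploration gives $w_{2^k}=O(\sqrt k\,2^{-k/2})$ on all of $\mathcal A$, which implies (9).

Assume (9). Every $x\in\mathcal X_k^\circ$ has margin $2\Delta_k$, so it lies in $\mathcal G_{2^k}$. It also satisfies
$$\underline f_{2^k}(x)\ge v(\Theta_*)-s_k-2M\Delta_k\ge v(\Theta_*)-2s_k.$$
On $\mathcal G_{2^k}$ we have $\underline f_{2^k}(x)\le f(\Theta_*x)\le v(\Theta_*)$. Hence $\emptyset\ne\mathcal X_k^\circ\subseteq\mathcal A_k$, and every action in $\mathcal A_k$ has instantaneous regret at most $4s_k$.

Suppose the phase is completed. Widths decrease with time, and each round plays a widest action of $\mathcal A_k$. The second part of Theorem 1 therefore gives $w_{2^{k+1}}=O(k2^{-k/2})$ on $\mathcal A_k$. Since $w_{2^{k+1}}$ is a norm, (7) shows that on $\mathcal X_{k+1}$,
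$$w_{2^{k+1}}\le O(P_kk2^{-k/2})+O(\sqrt k\,2^{-k})\le\Delta_{k+1}.$$
This closes the induction. Finally, for large $T$,
$$R_T\le2\sqrt T\max_{\mathcal E}f+\sum_{k\ge0:\,2^k<T}4\cdot2^{k(1-\alpha/2)}\le15\,T^{1-\alpha/2}.\qquad∎$$

## Appendix C. Proof of Theorem 3

**The instance.** Take $g$ from Proposition 4 with $N=n-1$. Let $S=4$, and let $f(y)=y_n$; the shift that makes $f$ nonnegative does not affect regret. Define
$$\mathcal A=\bar{\mathcal B}(1/4)\cup[0,\mathbf e_1],$$
$$\mathcal E=[-1,1]^n\cup\overline{\{\tau(z,1):z\in\Omega,\ 0\le\tau\le2+g(z)\}}.$$
Both sets are compact and star-shaped. Since $\bar{\mathcal B}(1/4)\subseteq\mathcal G^0$, Assumptions 1–4 hold.

**Sharpness.** For $\Delta\le1$, points of $[-1,1]^n$ are within $\sqrt n\Delta$ of $\mathcal E_\Delta$. By continuity of distance, it remains to consider $y=\tau(z,1)$ with $z\in\Omega$ and $1\le\tau\le2+g(z)$.

Let $H$ be the cube in Proposition 4(a). Then $\mathcal E$ contains the image of $H\times[\tau-2^{-j-\ell},\tau]$ under $(z',\tau')\mapsto\tau'(z',1)$. On $[-1,1]^N\times[1/2,3]$, this map is bi-Lipschitz with constants depending only on $n$. So for every $j\ge1$, the set $\mathcal E$ contains a ball of radius $c_n2^{-j-\ell}$ within $C_n2^{-j}$ of $y$.

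This gives $\mathrm{Sharp}_{\mathcal E}(\Delta)\le C_n'2^\ell\Delta$ for $\Delta\le c_n2^{-1-\ell}$. For larger $\Delta$, the diameter of $\mathcal E$ gives the same bound. Choose the largest $\ell$ with $C_n'2^\ell\le\Gamma$. Then $\mathcal E$ is $\Gamma$-sharp and $h\le C_n\psi_n(\Gamma)$.

**Regret.** Let $\mathcal U$ consist of the matrices whose rows have norm less than $4$ and whose first column is $a(z,1)$, with $a>3$ and $z\in(0,1)^N$. This set is open and nonempty. For almost every $\Theta_*\in\mathcal U$, the point $z$ satisfies Proposition 4(b). Fix such a parameter. Its optimal reward is at least $2+g(z)$.

Let $j=\lceil\frac12\log_2T+\log_2\log T\rceil$. Choose $z'$ in the interior of the cube given by Proposition 4(b). Then $g\le g(z)-s$ in a neighborhood of $z'$, where $s=T^{-h/2-o(1)}$. Form $\Theta'$ by replacing the first column of $\Theta_*$ with $a(z',1)$. For large $T$, we have $\Theta'\in\mathcal U$.

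The two matrices have the same last row, so they assign the same reward to each action. Actions in $\bar{\mathcal B}(1/4)$ earn at most $1$. Actions in $[0,\mathbf e_1]$ that are safe for $\Theta'$ earn at most $2+g(z)-s$. Let $E$ be the event that all played actions are safe for $\Theta'$. On $E$, the regret under $\Theta_*$ is at least $Ts$.

Safety gives $\mathbb P_{\Theta'}(E)\ge1-\delta$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most
$$\tfrac12Ta^2\|z-z'\|^2=O(1/\log^2T).$$
Pinsker's inequality yields $\mathbb P_{\Theta_*}(E)\ge1-\delta-o(1)$. For large $T$, we have $Ts\ge T^{1-h}\ge T^{1-C_n\psi_n(\Gamma)}$, which proves the theorem. ∎
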